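# On the expressive power of persistent homology for graph products

Claude

*Autonomous unpublished manuscript*

## Abstract

Persistent homology (PH) of a box product can separate colored graphs that PH of the factors cannot. Ji, Souza and Garg showed this by an example, and characterized the power of the weaker Euler characteristic (EC). We give a complete characterization for PH. Two graphs have the same PH in all box products, under all color-based filtrations, if and only if they have the same EC and their *subset graphs* are isomorphic. For graphs on $n$ vertices, one product with a hypercube attains this limit. So does one virtual box power with $2n+3$ factors and ordered colors. Below the limit, every additional factor helps: for each $k$, two graphs on $O(k)$ vertices are separated by $k+1$ factors but not by $k$, and this size is optimal up to a constant factor. Finally, we prove that deciding whether some product separates two given graphs is PSPACE-complete.

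## 1 Introduction

Message-passing graph neural networks cannot count connected components or independent cycles, and topological descriptors are a common way to supply this information [11]. The descriptors are usually computed from a filtration that depends on vertex colors. It is therefore useful to know exactly which colored graphs they separate.

For a single graph, Immonen, Souza and Garg [12] answered this question for 0-dimensional PH. Ji, Souza and Garg [13, Theorem 2] answered it for EC, which records exactly the number of vertices of each color and the number of edges between each pair of colors. They also considered box products. EC gains nothing from them, whereas PH of the products $G_+\Box G_+$, $G_+\Box H_+$ and $H_+\Box H_+$ is strictly more expressive than PH of $G$ and $H$ [13, Corollary 1]. Here $G_+$ is $G$ with an isolated virtual vertex.

That separation rests on one pair of four-vertex graphs. It leaves open what products detect, whether more factors detect more, and where the process ends. Persistent Künneth formulas [8, 17] and the algorithms of [13] do not settle this, because they treat filtrations assembled from filtrations of the factors. Other recent work strengthens the descriptor itself, with spectra [14] or message passing [6]. We answer the three questions for ordinary PH.

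**Table 1: Summary of results for graphs on $n$ vertices.**

| Question | Known from [13] | This work |
|---|---|---|
| What do products detect? | Characterized for EC | Characterized for PH (Theorem 1) |
| Do more factors help? | Two are stronger than one | $k+1$ are stronger than $k$, for all $k$ (Theorem 2) |
| How many factors reach the limit? | Not addressed | $\Theta(n)$, with ordered colors (Theorem 1, Proposition 4) |
| How large must a single second factor be? | Not addressed | $2^{\Theta(n)}$ vertices (Theorem 1, Proposition 4) |
| How hard is the limit to decide? | Not addressed | PSPACE-complete (Theorem 3) |

Our arguments use several classical ideas. The subset graph is a colored variant of Lovász's exponential structures, and we use his homomorphism-counting argument [16]. The resulting equivalence resembles Gassmann equivalence of group actions [5]. Box powers are analyzed through the interval decomposition of zigzags [4, 7]. The lower bounds use a twisted pair in the spirit of Cai, Fürer and Immerman [3], together with Stallings folding [19]. Precedents for encoding computations by partial injections and by undirected reachability are [2] and [15].

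Table 1 collects the results. All proofs are in Appendix A.

## 2 Preliminaries

A **graph** $G$ is finite, simple and nonempty, and has a vertex coloring $c$. We write $X_G$ for the set of colors that occur in it. Homomorphisms and isomorphisms preserve colors. Let $V_G(a)$ be the set of vertices of color $a$, and $E_G(a,b)$ the set of edges whose ends have colors $a$ and $b$. The sizes of these sets are the **color counts** of $G$. A graph is **rainbow** if its vertices have distinct colors, and we then identify vertices with colors.

**Definition 1 (Color-Based Filtrations [12, 13]).** A real function $f_v$ on colors gives a *vertex-level* filtration: a vertex $u$ enters at time $f_v(c(u))$, and an edge enters with its later end. A positive symmetric function $f_e$ on pairs of colors gives an *edge-level* filtration: all vertices enter at time $0$, and an edge $uv$ enters at time $f_e(c(u),c(v))$.

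### 2.1 Persistent Homology

Two graphs are **PH-equivalent** if their persistence diagrams in dimensions 0 and 1 agree for every $f_v$ and every $f_e$. As in [12, 13], diagrams include the trivial pairs $(t,t)$, so there is one 0-dimensional pair per vertex. See [1, 12] for background.

**Definition 2.** A *pattern* $T$ is a finite graph, possibly with loops, whose vertices are colors. For a graph $Y$, the subgraph $Y|_T$ consists of the vertices whose color is in $T$ and the edges whose end colors form an edge or loop of $T$.

For $Z\subseteq V(T)$, the *relative component number* $\kappa_Y(T,Z)$ counts the components of $Y|_T$ that contain no color from $Z$. The *component numbers* of $Y$ are the numbers $\kappa_Y(T)=\kappa_Y(T,\emptyset)=\beta_0(Y|_T)$.

**Lemma 1.**

1. Graphs with the same color counts and relative component numbers are PH-equivalent.
2. PH-equivalent graphs have the same color counts and component numbers.

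### 2.2 Graph Products

The vertices of the **box product** $Y_1\Box\cdots\Box Y_k$ are the tuples $(y_1,\dots,y_k)$. An edge changes one coordinate along an edge of that factor. The color of a vertex is the tuple of colors of its coordinates. We write $Y^k$ for the $k$-th box power.

A filtration of a product is **unordered** if it depends on each color tuple only through the underlying multiset. This is the convention that [13] adopts for two factors. We allow all filtrations of the ordered coloring unless we say otherwise. The two conventions coincide when the factors have pairwise disjoint color sets.

**Definition 3.** Let $G_+$ be $G$ with an isolated vertex $*$ of a new color, the same for all graphs. *Level $k$ separates $G$ and $H$* if the products $Y_1\Box\cdots\Box Y_k$ with $Y_i\in\{G_+,H_+\}$ are not all PH-equivalent. *Unordered level $k$* is defined in the same way, using unordered filtrations only.

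Level 1 is ordinary PH, and unordered level 2 is the test of [13, Corollary 1]. Level $k+1$ is at least as strong as level $k$, since one can first filter the components whose last coordinate is $*$. In [13] the virtual vertex is required to be born first. In a product this concerns the isolated vertex $(*,\dots,*)$, which contributes the same pair to all diagrams being compared, so we ignore the requirement.

## 3 The Expressive Power of Persistent Homology on Products

In this section we identify the information about a factor that products can reveal.

**Definition 4 (Subset Graph).** The graph $\mathcal P(G)$, in which loops are allowed, has a vertex $(a,U)$ of color $a$ for every $a\in X_G$ and $U\subseteq V_G(a)$. Its only edges are the following.

1. For $a\ne b$, the vertices $(a,U)$ and $(b,W)$ are adjacent if no edge in $E_G(a,b)$ has exactly one end in $U\cup W$.
2. The vertex $(a,U)$ has a loop if no edge in $E_G(a,a)$ has exactly one end in $U$.

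Let $Q_d$ be the rainbow $d$-dimensional hypercube, with colors that are used nowhere else. The next three propositions show that the subset graph bounds what products detect, that a hypercube recovers it, and that box powers simulate hypercubes.

**Proposition 1.** If $G$ and $H$ have the same color counts and $\mathcal P(G)\cong\mathcal P(H)$, then $G\Box A$ and $H\Box A$ are PH-equivalent for every graph $A$.

**Proposition 2.** Let $G$ and $H$ have the same color counts and at most $n$ vertices. If $G\Box Q_{2n+1}$ and $H\Box Q_{2n+1}$ have the same component numbers, then $\mathcal P(G)\cong\mathcal P(H)$.

**Proposition 3.** Let $d\ge1$, and suppose some edge of $G$ has ends of different colors. If $G_+^{d+2}$ and $H_+^{d+2}$ are PH-equivalent, then $G\Box Q_d$ and $H\Box Q_d$ have the same component numbers.

Together they give our main result.

> **Theorem 1 (Characterization of PH on Graph Products).** Let $G$ and $H$ have at most $n$ vertices. The following are equivalent:
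>
> 1. $G\Box A$ and $H\Box A$ are PH-equivalent for every graph $A$.
> 2. $G\Box Q_{2n+1}$ and $H\Box Q_{2n+1}$ are PH-equivalent.
> 3. No level separates $G$ and $H$.
> 4. $G_+^{2n+3}$ and $H_+^{2n+3}$ are PH-equivalent.
> 5. $G$ and $H$ have the same color counts, and $\mathcal P(G)\cong\mathcal P(H)$.

We call such graphs **product-equivalent**. By [13, Theorem 2], the first half of condition 5 is what EC detects. The subset graph accounts for everything that PH adds.

The limit is also attained with two factors and unordered colors, once the virtual vertex $Q_0$ is enlarged to a virtual cube.

**Corollary 1.** Graphs $G$ and $H$ with at most $n$ vertices are product-equivalent if and only if $(G\sqcup Q_{2n+1})^2$ and $(H\sqcup Q_{2n+1})^2$ have the same diagrams for all unordered filtrations.

**Example 1.** In the example of [13], $G$ is a star with a red center, one red leaf and two blue leaves, and $H$ is the path blue–red–red–blue. In $\mathcal P(G)$ the empty blue set has two red neighbors, namely the empty set and the set containing only the red leaf. In $\mathcal P(H)$ every blue set has exactly one red neighbor. So the subset graphs differ.

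**Example 2.** If $G$ has one color, then $\mathcal P(G)$ consists of $2^{\#V(G)}$ vertices, of which $2^{\beta_0(G)}$ have loops. Hence the monochromatic star and path on four vertices are product-equivalent, although they are not isomorphic.

## 4 A Strict Hierarchy of Box Powers

We next show that no fixed number of factors reaches the limit. The case $k=1$ of the following theorem recovers the separation in [13].

> **Theorem 2.** For every $k\ge1$ there are graphs $G$ and $H$ on $111k+64$ vertices such that level $k$ does not separate them, but an unordered edge-level filtration gives different 0-dimensional diagrams on $G^{k+1}$ and $H^{k+1}$. The same holds for $G_+^{k+1}$ and $H_+^{k+1}$.

The failing test may use ordered colors, mixed products and virtual vertices, while the successful test needs none of these. The separation therefore holds under either color convention. By Theorem 1, any such pair has more than $(k-3)/2$ vertices, so the size is optimal up to a constant factor.

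The construction encodes a binary counter in a graph with 14 colors. The two graphs differ in one edge. A filtration can notice this edge only by following a long run of the counter, and it needs a different color of the product for each step. The same idea shows that both size bounds in Theorem 1 have the right order of growth.

**Proposition 4.** For every $m\ge1$ there are graphs $G$ and $H$ with $24m+64$ vertices and 14 colors that are not product-equivalent, and such that:

1. $G\Box A$ and $H\Box A$ are PH-equivalent whenever $14\cdot\#V(A)<2^m$.
2. Level $k$ does not separate them if $14^k<2^m$.
3. Unordered level $k$ does not separate them if $14k^{14}<2^m$.

By item 3, ordered colors are necessary in condition 4 of Theorem 1. With unordered colors, no subexponential number of factors suffices.

## 5 Computational Complexity

Equality of all EC diagrams can be checked by counting vertices and edges. For PH on products, Theorem 1 reduces infinitely many tests to one isomorphism problem of exponential size. We determine its complexity.

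> **Theorem 3.** Deciding whether two graphs are product-equivalent is PSPACE-complete.

By Theorem 1, the color counts and the subset graph form the coarsest summary of a factor that determines PH of all its products. By Theorem 3, no summary with exactly this information can be computed and compared in polynomial time unless $\mathrm P=\mathrm{PSPACE}$. This contrasts with product filtrations, for which [13] gives efficient algorithms.

**Limitation.** Our results concern color-based filtrations. Structural functions computed on the product itself, such as the centralities in the experiments of [13], are outside their scope. We also do not determine whether the unordered levels, with only a single virtual vertex, eventually separate every pair that is not product-equivalent.

## 6 Conclusion

We characterized what color-based PH can learn about a graph from its box products. Each new factor increases the expressive power, linearly many factors are necessary and sufficient to reach the limit, and the limit is PSPACE-complete to decide. In particular, a fixed finite collection of second factors always misses some pairs that a larger one separates.

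## A Proofs

### A.1 Proofs for Section 2

*Proof of Lemma 1.* (1) Each sublevel set of $Y$ is $Y|_T$ for a pattern $T$ that depends only on the filtration function and the time. For $T\subseteq T'$,

$$\operatorname{rank}\big(H_0(Y|_T)\to H_0(Y|_{T'})\big)=\kappa_Y(T')-\kappa_Y(T',V(T)).$$

These ranks determine the nontrivial 0-dimensional pairs [10], and the vertex counts then determine the trivial ones. Cycles in a graph never die, so the numbers $\beta_1=\beta_0-\#V+\#E$ determine the 1-dimensional pairs.

(2) For injective $f_v$, the birth times give the vertex counts. Given $T$, let $f_e$ be $1$ on the edges and loops of $T$, and $2$ elsewhere. The sublevel set at time 1 is $Y|_T$ together with a known number of isolated vertices. So the diagrams give $\beta_0(Y|_T)$ and $\beta_1(Y|_T)$. Taking $T$ to be a single edge or loop gives the edge counts. ∎

### A.2 Proofs for Section 3

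We regard a union of components as a set of vertices. Thus it is a set such that no edge has exactly one end in it.

*Proof of Proposition 1.* The color counts of a product are determined by those of its factors. By Lemma 1, it remains to compare relative component numbers.

Fix $T$ and $Z$. A set of vertices of $(G\Box A)|_T$ is a family of sets $U_{a,x}\subseteq V_G(a)$, indexed by the pairs $(a,x)\in X_G\times V(A)$ with $(a,c(x))\in V(T)$. View each $U_{a,x}$ as a vertex of $\mathcal P(G)$. The family is a union of components exactly when:

- $U_{a,x}=U_{a,y}$ whenever $xy\in E(A)$ and $T$ joins $(a,c(x))$ to $(a,c(y))$;
- $U_{a,x}$ is adjacent to $U_{b,x}$ whenever $T$ joins $(a,c(x))$ to $(b,c(x))$, which for $a=b$ means that $U_{a,x}$ has a loop.

Apply an isomorphism $\mathcal P(G)\to\mathcal P(H)$ to every member of the family. This gives a bijection between the unions of components of $(G\Box A)|_T$ and those of $(H\Box A)|_T$. It commutes with restriction to the indices whose color is in $Z$. On each side there are $2^{\kappa(T)}$ unions, and they have $2^{\kappa(T)-\kappa(T,Z)}$ distinct restrictions. Hence $\kappa(T,Z)$ agrees. ∎

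A **probe** for $G$ is a finite graph $S$ colored by $X_G$, possibly with loops, in which every non-loop edge has ends of different colors. Let $G\times S$ have as vertices the pairs $(u,s)$ with $c(u)=c(s)$. Two pairs are adjacent if they are adjacent in both coordinates, where a loop makes a vertex adjacent to itself. The *fiber* over $s$ is the set of pairs $(u,s)$.

A vertex set $W$ of $G\times S$ corresponds to the map $s\mapsto(c(s),\{u:(u,s)\in W\})$. By Definition 4, $W$ is a union of components exactly when this map is a homomorphism $S\to\mathcal P(G)$. Therefore

$$\hom(S,\mathcal P(G))=2^{\beta_0(G\times S)}.\tag{1}$$

*Proof of Proposition 2.* **Realizing probes in the cube.** Let $S$ be a probe with at most $2^n$ vertices, and name its vertices by distinct words in $\{0,1\}^n$. Write the vertices of $Q=Q_{2n+1}$ as $(x,y,i)$ with $x,y\in\{0,1\}^n$ and $i\in\{0,1\}$. For $s\in V(S)$, let $\Gamma_s$ be the subgraph of $Q$ induced by

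$$\{(s,y,0):y\in\{0,1\}^n\}\ \cup\ \{(x,s,1):x\in\{0,1\}^n\}\ \cup\ \{(s,t,1):t\in V(S),\ c(t)\ne c(s)\}.$$

Each $\Gamma_s$ is connected. If $s\ne t$ have the same color, then $\Gamma_s$ and $\Gamma_t$ are disjoint. If their colors differ, then both contain $(s,t,1)$.

Build a pattern $T$ from the disjoint graphs $\{c(s)\}\times\Gamma_s$ as follows. For each non-loop edge $st$ of $S$, join $(c(s),z)$ to $(c(t),z)$, where $z=(s,t,1)$. For each loop at $s$, add a loop at one vertex of $\{c(s)\}\times\Gamma_s$.

In $(G\Box Q)|_T$, contract each connected subgraph $\{u\}\times\Gamma_s$ with $c(u)=c(s)$. The result is $G\times S$, and the same holds for $H$. By the hypothesis and (1),

$$\hom(S,\mathcal P(G))=\hom(S,\mathcal P(H)).$$

**Lovász's argument.** Let $\operatorname{inj}$ count injective homomorphisms. We have $\hom(S,P)=\sum_\pi\operatorname{inj}(S/\pi,P)$, where $\pi$ runs over the partitions of $V(S)$ into monochromatic blocks. Each quotient $S/\pi$ is a probe. By induction on $\#V(S)$, the numbers of injective homomorphisms into $\mathcal P(G)$ and $\mathcal P(H)$ agree for all probes with at most $2^n$ vertices.

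Both subset graphs are such probes, since

$$\sum_{a\in X_G}2^{\#V_G(a)}\le\prod_{a\in X_G}2^{\#V_G(a)}\le2^n.$$

So each has an injective homomorphism into the other. As they are finite, they are isomorphic. ∎

*Proof of Proposition 3.* For $1\le j\le d+2$, the vertices of $G_+^{d+2}$ whose non-virtual coordinates are exactly the first $j$ induce a copy of $G^j$. This copy is a union of color classes. By Lemma 1,

$$G^j\text{ and }H^j\text{ have the same color counts and component numbers for }j\le d+2.\tag{2}$$

Fix $a\ne b$ with $E_G(a,b)\ne\emptyset$. Let $C$ and $C'$ be the subgraphs of $G$ and $H$ induced by these two colors, and let $K$ be the rainbow edge $ab$. We will replace factors $C$ and $C'$ by $K$, one at a time.

**Step 1: decomposing $C$.** For $\epsilon\in\{a,b\}$, let $F_\epsilon=\mathbb Q^{V_G(\epsilon)}$. Let $U_\epsilon\subseteq F_\epsilon$ consist of the functions that are constant along the edges in $E_G(\epsilon,\epsilon)$. Let $R\subseteq F_a\oplus F_b$ consist of the functions that are constant along the edges in $E_G(a,b)$. Inclusions and projections give a zigzag

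$$U_a\to F_a\leftarrow R\to F_b\leftarrow U_b.$$

Every finite zigzag of finite-dimensional vector spaces is a direct sum of intervals [4, 7]. An interval has the ground field at some consecutive positions, identity maps between them, and zero elsewhere.

The maps $U_\epsilon\to F_\epsilon$ and $R\to F_a\oplus F_b$ are injective, so each summand contains the position $F_a$ or $F_b$. This leaves twelve types.

- A *two-sided* interval contains $F_a,R,F_b$ and any subset of $\{U_a,U_b\}$.
- An interval that is *one-sided at $\epsilon$* contains $F_\epsilon$ and any subset of $\{U_\epsilon,R\}$.

The full interval occurs at least once. Indeed, the constant functions give a map from the full interval into the zigzag, and evaluation at the two ends of an edge in $E_G(a,b)$ is a left inverse.

**Step 2: $C$ and $C'$ have the same multiplicities.** Let $K_a$, $K_b$ and $K_{ab}$ be the pattern $K$ with loops added at the indicated colors.

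The number $\kappa_G(K_{ab},\{b\})$ counts the intervals that are one-sided at $a$ and contain both $U_a$ and $R$. It agrees for $G$ and $H$. To see this, take a vertex-level filtration of the powers that begins with $(b,*,\dots,*)$ and then $(a,*,\dots,*)$, and use the rank formula in the proof of Lemma 1.

The number $\alpha=\kappa_G(K,\{b\})$ counts the intervals that are one-sided at $a$ and contain $R$. It is also the number of $a$-vertices without a $b$-neighbor. Put $\nu=\#V_G(b)$ and $\rho=\kappa_G(K)$. Exactly $\rho-\alpha\le\nu$ components of $G|_K$ contain color $b$.

Let $T$ be the path $(a,b),(b,b),(b,a)$, which is the pattern used in the example of [13]. In $G^2|_T$, there are $(\rho-\alpha)^2$ components that contain color $(b,b)$. The others are $2\alpha\nu$ isolated vertices. Thus

$$\kappa_{G^2}(T)=(\rho-\alpha)^2+2\alpha\nu=(\nu-\rho+\alpha)^2+2\rho\nu-\nu^2.$$

Since $\nu-\rho+\alpha\ge0$, (2) shows that $\alpha$ agrees for $G$ and $H$.

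Exchanging $a$ and $b$, we have now matched all one-sided types that contain $R$. Subtract their contributions from $\kappa_G(K_{ab})$, $\kappa_G(K_a)$, $\kappa_G(K_b)$ and $\kappa_G(K)$. What remains counts, respectively, the two-sided intervals containing both $U_a$ and $U_b$, those containing $U_a$, those containing $U_b$, and all of them. So the two-sided types match by (2). Finally, $\dim U_\epsilon$ and $\dim F_\epsilon$ agree by (2), and they determine the last four multiplicities.

**Step 3: expanding a product with $C$.** Let $Y$ be any graph, $T$ a pattern on a subset of $X_Y\times\{a,b\}$, and $Z\subseteq V(T)$. Let $\Lambda$ be the set of looped vertices of $T$. Let $D$ be the set of ends of its edges of the form $(p,a)(p,b)$. A subscript $\epsilon$ denotes the part with last coordinate $\epsilon$.

The number $\kappa_{Y\Box C}(T,Z)$ is the dimension of the space of locally constant $\mathbb Q$-valued functions on $(Y\Box C)|_T$ that vanish on the colors in $Z$. Such a function is a family of vectors $f(y,\epsilon)\in F_\epsilon$, indexed by the vertices of $(Y\Box K)|_T$, such that:

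- $f(y,\epsilon)=f(y',\epsilon)$ along each edge $(y,\epsilon)(y',\epsilon)$;
- $(f(y,a),f(y,b))\in R$ along each edge $(y,a)(y,b)$;
- $f(y,\epsilon)\in U_\epsilon$ if the color of $(y,\epsilon)$ is in $\Lambda$;
- $f(y,\epsilon)=0$ if that color is in $Z$.

These conditions respect direct sums. Hence

$$\kappa_{Y\Box C}(T,Z)=\sum_I\kappa_{Y\Box K}(T^I,Z^I),\tag{3}$$

where $I$ runs over the interval summands and the terms are as follows.

- If $I$ is two-sided, then $T^I=T$, and $Z^I$ is $Z$ together with $\Lambda_\epsilon$ for each $U_\epsilon$ that $I$ omits.
- If $I$ is one-sided at $\epsilon$, then $T^I=T_\epsilon$. The set $Z^I$ is $Z_\epsilon$, together with $\Lambda_\epsilon$ if $I$ omits $U_\epsilon$, and with $D_\epsilon$ if $I$ omits $R$.

By Step 2, the same formula holds with $C'$ in place of $C$.

**Step 4: one factor yields relative numbers.** Put $Y=G\Box C^d$ and $Y'=H\Box (C')^d$. By (2), $Y$ and $Y'$ have the same component numbers, and so do $Y\Box C$ and $Y'\Box C'$. Fix a pattern $T_0$ with looped vertices $\Lambda_0$, and set

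$$\delta(W)=\kappa_Y(T_0,W)-\kappa_{Y'}(T_0,W).$$

We show that $\delta=0$. Given $W\subseteq V(T_0)$, let $T$ consist of $T_0\times\{a\}$ and $T_0\times\{b\}$, with the edges $(p,a)(p,b)$ for $p\in W$. Apply (3) with $Z=\emptyset$.

A one-sided interval contributes $\kappa_Y(T_0,W')$ for some $W'\in\{\emptyset,\Lambda_0,W,\Lambda_0\cup W\}$.

A two-sided interval contributes the dimension of a space of pairs $(f,g)$ of locally constant functions on $Y|_{T_0}$. The two functions agree on $W$, and they vanish on sets $W_a,W_b\in\{\emptyset,\Lambda_0\}$ respectively. By symmetry assume $W_b\subseteq W_a$. The substitution $(f,g)\mapsto(f,g-f)$ shows that the dimension is $\kappa_Y(T_0,W_a)+\kappa_Y(T_0,W_b\cup W)$.

Subtracting the same expansion for $Y'$ gives

$$0=\lambda_0\,\delta(\emptyset)+\lambda_1\,\delta(\Lambda_0)+\lambda_2\,\delta(W)+\lambda_3\,\delta(\Lambda_0\cup W).$$

All $\lambda_i$ are nonnegative, and $\lambda_2>0$ because the full interval occurs. We know that $\delta(\emptyset)=0$. Taking $W=\Lambda_0$ gives $\delta(\Lambda_0)=0$. It follows that $\delta(W)=0$ for all $W\supseteq\Lambda_0$, and then for all $W$.

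**Step 5: replacing a factor by $K$.** Let $Y,Y'$ now be any graphs such that $Y\Box C$ and $Y'\Box C'$ have the same relative component numbers. We claim that $Y\Box K$ and $Y'\Box K$ do as well.

If not, choose $(T,Z)$ on which they differ, with $\#V(T)$ minimal and then $Z$ maximal. In (3), every term with $(T^I,Z^I)\ne(T,Z)$ agrees on the two sides. The term $(T,Z)$ occurs at least once, through the full interval. So the two sums differ, a contradiction.

Start from Step 4 and apply this claim $d$ times, reordering factors as needed. We find that $G\Box K^d$ and $H\Box K^d$ have the same relative component numbers. Up to the names of colors, $K^d$ is $Q_d$. ∎

*Proof of Theorem 1.* Proposition 1 gives $5\Rightarrow1$, and $1\Rightarrow2$ is immediate. The color counts of $G$ occur among those of $G\Box Q_{2n+1}$, so Lemma 1 and Proposition 2 give $2\Rightarrow5$.

If a graph $W$ shares no color with $G$, then $\mathcal P(G\sqcup W)$ is obtained from $\mathcal P(G)\sqcup\mathcal P(W)$ by adding all edges between the two parts. So condition 5 passes to $G_+$ and $H_+$. Exchanging one factor at a time with Proposition 1 gives $5\Rightarrow3$. Clearly $3\Rightarrow4$.

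Assume condition 4. As in (2), $G$ and $H$ have the same color counts and component numbers. If some edge has ends of different colors, Propositions 3 and 2 give condition 5. Otherwise, in both subset graphs, any two vertices of different colors are adjacent. Color $a$ has $2^{\#V_G(a)}$ vertices, of which $2^{\kappa_G(T)}$ have loops, where $T$ is a single loop at $a$. These numbers agree for $G$ and $H$, so condition 5 holds again. ∎

*Proof of Corollary 1.* Write $Q=Q_{2n+1}$. As above, condition 5 passes to $G\sqcup Q$ and $H\sqcup Q$, and Proposition 1 gives one direction.

For the converse, color the squares by multisets. The colors $\{a,z\}$ with $a\in X_G$ and $z\in V(Q)$ induce two disjoint copies of $G\Box Q$, and likewise for $H$. By Lemma 1, $G\Box Q$ and $H\Box Q$ have the same color counts and component numbers. Now apply Proposition 2. ∎

### A.3 Proofs for Section 4

We first introduce a class of graphs on which component numbers are multiplicative.

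**Definition 5.** Let $B$ be a rainbow graph, called the *base*. In a *register graph* over $B$, the class of each color $p\in V(B)$ consists of two *rail vertices* $0_p,1_p$ and a linearly ordered, possibly empty, set of *cells*. For each edge $pq$ of $B$, the edges between the two classes are:

1. the edges $0_p0_q$ and $1_p1_q$;
2. an order-preserving partial matching between the cells;
3. one edge from each unmatched cell to a rail vertex of the other class.

There are no other edges. The vertices $0_p$ and the vertices $1_p$ form two copies of $B$, called the *rails*.

A *configuration* $(p,x)$ is a labeling $x$ of the cells of color $p$ by bits, with $0_p$ labeled 0 and $1_p$ labeled 1. In the *configuration graph*, $(p,x)$ and $(q,y)$ are adjacent if $pq\in E(B)$ and every edge between the two classes has equally labeled ends.

**Lemma 2.** Let $M_1,\dots,M_j$ be register graphs over a connected base $T$. Let $M=M_1\times\cdots\times M_j$ be the graph on tuples of equally colored vertices, with adjacency required in all coordinates. Then every component of $M$ contains every color, and $\beta_0(M)=\prod_i\beta_0(M_i)$.

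*Proof.* For each edge $pq$ of $T$, every vertex of color $p$ has a neighbor of color $q$. So a walk in $T$ lifts from any vertex of its initial color, both in $M_i$ and in $M$. This proves the first claim.

Fix a color $t$. Call a closed walk at $t$ *trivial* if deleting backtracks reduces it to the empty walk. By induction on its length, a trivial walk has a closed lift at every vertex of color $t$. For vertices $u,v$ of color $t$ in $M_i$, write $u\approx v$ if a lift of a trivial walk joins them. This is an equivalence relation.

We show that $u\approx v$ whenever $u$ and $v$ lie in the same component. Let $w$ be a closed walk at $t$. Suppose that lifts of $w$ lead from $u$ to $v$ and from $u'$ to $v'$. Conjugates of trivial walks are trivial, so $u\approx u'$ if and only if $v\approx v'$. Thus $w$ induces a permutation $\sigma$ of the classes. It fixes the classes of the rail vertices, and it suffices to show that it fixes all classes.

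Let $\theta$ be the composite of the partial matchings along $w$. It is an order-preserving partial injection on the cells of color $t$. If $\theta(u)$ is defined, then $\sigma[u]=[\theta(u)]$. Otherwise a lift from $u$ enters a rail and stays there, so $\sigma[u]$ is the class of a rail vertex.

If $\theta(u)=u$, then $[u]$ is fixed. If not, the sequence $u,\theta(u),\theta^2(u),\dots$ is strictly monotone while it is defined, so it terminates. Then some $\sigma^r[u]$ is the class of a rail vertex. Since $\sigma$ is injective and fixes that class, $[u]$ equals it. Hence $\sigma$ is the identity.

Now take two vertices of $M$ of color $t$ that differ only in coordinate $i$, where their entries lie in the same component of $M_i$. Join those entries by a lift of a trivial walk, and use closed lifts of that walk in the other coordinates. This joins the two vertices in $M$. Changing one coordinate at a time, we see that the components of $M$ correspond bijectively to tuples of components of the $M_i$. ∎

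**The twisted pair.** Let $M$ be a register graph over $B_0$. Choose configurations $(p,x)$ and $(q,y)$, and let $L\le\infty$ be their distance in the configuration graph.

Extend $B_0$ to $B$ by a new color $\mathsf{in}$ adjacent to $p$ and a new color $\mathsf{out}$ adjacent to $q$. The new colors have rail vertices but no cells. Extend the rails. Join each cell of color $p$ to the rail vertex of color $\mathsf{in}$ named by its label in $x$. Join the cells of color $q$ to $\mathsf{out}$ in the same way, using $y$. Call the result $M'$.

Next add a *spare cell*, last in the order, to each color of $B_0$, and match the spare cells along every edge of $B_0$. Join the spare cell of color $p$ to $0_{\mathsf{in}}$. Finally, join the spare cell of color $q$ to $0_{\mathsf{out}}$ to obtain $G$, or to $1_{\mathsf{out}}$ to obtain $H$. These are register graphs over $B$ with the same color counts.

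Let $A$ be rainbow and $T$ a subgraph of $B\Box A$. A vertex of $T$ is *inner* if its first coordinate is in $B_0$. An inner vertex is an *entry* if it has a neighbor in $T$ with first coordinate $\mathsf{in}$, and an *exit* if it has one with first coordinate $\mathsf{out}$. A *crossing* is a path of inner vertices from an entry to an exit.

**Lemma 3.** Let $G,H$ be a twisted pair and $A$ a rainbow graph.

1. If $T\subseteq B\Box A$ is connected and $\kappa_{G\Box A}(T)\ne\kappa_{H\Box A}(T)$, then $T$ has a crossing, and every crossing has at least $L+1$ vertices.
2. If $L<\infty$ and $A$ contains a path on $L+1$ vertices, then such a $T$ exists.

*Proof.* Let $T$ be connected. Deleting the spare cells from $(G\Box A)|_T$ or from $(H\Box A)|_T$ leaves the same graph $N=(M'\Box A)|_T$. Its two rails are connected copies of $T$.

The spare cells form a copy of the subgraph of $T$ induced by the inner vertices. They are attached to rail 0 at entries. At exits they are attached to rail 0 in the case of $G$, and to rail 1 in the case of $H$. Therefore the component numbers differ exactly when

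$$T\text{ has a crossing, and the two rails lie in different components of }N.\tag{4}$$

(1) Label the component of rail 1 by 1 and the rest of $N$ by 0. This assigns a configuration of $M$ to each inner vertex. Along an edge between inner vertices, the configurations are equal or adjacent. Every entry carries $(p,x)$ and every exit carries $(q,y)$. So a crossing has at least $L$ edges.

(2) Let $(p_0,x_0),\dots,(p_L,x_L)$ be a shortest path from $(p,x)$ to $(q,y)$, and let $z_0,\dots,z_L$ be a path in $A$. Let $T$ be the path

$$(\mathsf{in},z_0),\ (p_0,z_0),\ (p_0,z_1),\ (p_1,z_1),\ \dots,\ (p_{L-1},z_L),\ (p_L,z_L),\ (\mathsf{out},z_L).$$

Its vertices are distinct because $p_{i-1}\ne p_i$. Label the rails by their names, and label the cells over $(p_i,z_i)$ and $(p_i,z_{i+1})$ by $x_i$. This labeling is constant along the edges of $N$, so (4) holds. ∎

**Lemma 4.** Let $Y=Y_1\Box\cdots\Box Y_k$, where each factor is either a fixed rainbow graph or one of a twisted pair $G,H$. Let $B_i=Y_i$ in the first case and $B_i=B$ in the second. If $\prod_i\#V(B_i)\le L$, then all choices between $G$ and $H$ give PH-equivalent products.

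*Proof.* Only patterns contained in $\mathbf B=B_1\Box\cdots\Box B_k$ matter, since other vertices and edges of a pattern select nothing. Let $T\subseteq\mathbf B$ be connected.

For each factor $Y_i\in\{G,H\}$, put $M_i=(B_1\Box\cdots\Box Y_i\Box\cdots\Box B_k)|_T$. This is a register graph over $T$, with identity matchings along the edges that change a coordinate other than $i$. The graph $Y|_T$ is the product of the $M_i$ in the sense of Lemma 2. Hence

$$\kappa_Y(T)=\prod_i\beta_0(M_i).\tag{5}$$

Every component of $Y|_T$ contains every color of $T$. So for an arbitrary pattern $T'\subseteq\mathbf B$,

$$\kappa_Y(T',Z)=\sum_{T}\kappa_Y(T),\tag{6}$$

where $T$ runs over the components of $T'$ that avoid $Z$.

Since $\#V(T)\le L$, Lemma 3(1) shows that no factor in (5) depends on the choice between $G$ and $H$. Now use (6) and Lemma 1. ∎

It remains to make $L$ exponentially large.

**Lemma 5.** For all integers $m\ge1$ and $0\le L\le2^m-1$, there is a twisted pair with distance $L$, with 14 colors and $24m+64$ vertices.

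*Proof.* Consider words of length $m+1$ over $\{0,1,\#\}$, two states $\mathsf C$ and $\mathsf D$, and five rules:

$$(\mathsf C,1w)\to(\mathsf C,w0),\qquad(\mathsf C,0w)\to(\mathsf D,w1),$$

$$(\mathsf D,0w)\to(\mathsf D,w0),\qquad(\mathsf D,1w)\to(\mathsf D,w1),\qquad(\mathsf D,\#w)\to(\mathsf C,w\#).$$

Encode each symbol by two bits. For a rule $(s,\xi w)\to(s',w\eta)$, put a walk $s,r,r',s'$ into $B_0$, with two new colors $r,r'$. Then $B_0$ is a simple graph with 12 colors. Give each color $2m+2$ cells.

Along $sr$, match cell $i+2$ of $s$ with cell $i$ of $r$. Join the first two cells of $s$ to the rail vertices that spell $\xi$, and the last two cells of $r$ to those that spell $\eta$. Use identity matchings along $rr'$ and $r's'$. Thus moving along $sr$ in the configuration graph applies the rule, and the other two edges keep the word. We regard $r$ and $r'$ as having state $s'$.

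In the component of $(\mathsf C,0^m\#)$, every configuration encodes a word $u\#v$ with $u,v$ binary, because the rules and their inverses preserve this form. Let $\operatorname{val}$ read a binary word with its least significant digit first. Define

$$\Phi=\begin{cases}\operatorname{val}(vu)+2^{|v|}&\text{in state }\mathsf C,\\ \operatorname{val}(vu)&\text{in state }\mathsf D.\end{cases}$$

The first four rules preserve $\Phi$, and the fifth increases it by 1.

For $u\ne1^m$, applying $m+1$ rules takes $(\mathsf C,u\#)$ to $(\mathsf C,u'\#)$ with $\operatorname{val}(u')=\operatorname{val}(u)+1$. So $(\mathsf C,1^m\#)$ is reachable from $(\mathsf C,0^m\#)$. Their values of $\Phi$ are $2^m$ and $1$, so their distance is at least $2^m-1$. Hence some configuration has distance exactly $L$ from $(\mathsf C,0^m\#)$.

Form the twisted pair for these two configurations. It has 14 colors and $12(2m+5)+4=24m+64$ vertices. ∎

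*Proof of Theorem 2.* Apply Lemma 5 with $m=4k$ and $L=15^k-1$ to obtain $G_0$ and $H_0$. Let $P_1,\dots,P_k$ be rainbow paths on 15 vertices with new, pairwise disjoint colors. Put

$$G=G_0\sqcup P_1\sqcup\cdots\sqcup P_k,\qquad H=H_0\sqcup P_1\sqcup\cdots\sqcup P_k.$$

Each has $96k+64+15k$ vertices.

**Level $k$ fails.** A product of $k$ factors from $\{G_+,H_+\}$ is a disjoint union of pieces. A piece is obtained by choosing in each coordinate the twisted graph, a path, or $*$. Pieces without a twisted factor do not depend on the choice between $G$ and $H$. Every other piece has at most $14\cdot15^{k-1}\le L$ colors, so Lemma 4 applies to it. Diagrams are additive over disjoint unions, so all these products are PH-equivalent.

**Unordered level $k+1$ succeeds.** The grid $A=P_1\Box\cdots\Box P_k$ has a Hamiltonian path, which has $15^k=L+1$ vertices. Lemma 3(2) gives a pattern $T$ with $\kappa_{G_0\Box A}(T)\ne\kappa_{H_0\Box A}(T)$.

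In $G^{k+1}$ or $G_+^{k+1}$, consider the color multisets $\{b,z_1,\dots,z_k\}$ with $b\in V(B)$ and $z_i\in V(P_i)$. They induce $(k+1)!$ disjoint copies of $G_0\Box A$, and each multiset determines the corresponding color of $G_0\Box A$. The same holds for $H$. So $T$ is a pattern on multisets whose component numbers differ on the two powers. The edge-level filtration in the proof of Lemma 1(2) detects this in dimension 0. ∎

*Proof of Proposition 4.* Take $L=2^m-1$ in Lemma 5. By Lemmas 3(2) and 1, a rainbow path on $2^m$ vertices shows that $G$ and $H$ are not product-equivalent.

(1) Recoloring $A$ to be rainbow only enlarges the set of available filtrations. Now apply Lemma 4.

(2) Split the products into pieces as in the proof of Theorem 2. Each piece has at most $14^k\le L$ colors, so Lemma 4 applies.

(3) Fix a piece with $j\le k$ non-virtual coordinates. Its sublevel patterns $T'\subseteq B^j$ under an unordered filtration are invariant under permutations of these coordinates. Suppose that the diagrams depend on the choice between $G$ and $H$. By (5), (6) and the proof of Lemma 1(1), Lemma 3(1) then applies to a component $T$ of such a pattern, with respect to some coordinate. We may take it to be the first.

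Let $t_0,\dots,t_r$ be a shortest crossing in $T$, so that $r+1\ge2^m$. Suppose $t_h=\pi t_i$ for some $i<h$ and some permutation $\pi$ fixing the first coordinate. Then

$$t_0,\dots,t_i,\ \pi^{-1}t_{h+1},\dots,\pi^{-1}t_r$$

is a shorter walk of inner vertices from an entry to an exit. It lies in $T'$ and starts in $T$, so it lies in $T$. This contradicts minimality.

Hence the $t_i$ lie in distinct orbits under these permutations. An orbit is determined by the first coordinate and the 14 color multiplicities among the other coordinates. So $2^m\le r+1\le14k^{14}$, contrary to the hypothesis. ∎

### A.4 Proofs for Section 5

*Proof of Theorem 3.* **Hardness.** Let a language in PSPACE be decided by a deterministic Turing machine on a binary tape of polynomial length [9]. We may assume that the machine has a single accepting configuration, at which it halts.

Given an input, build a register graph with one color for each pair of a state and a head position, and one cell per tape square. For each transition, join its source and target colors by a walk of length three through two new colors. Along the first edge, match all cells identically except the scanned one. Join the scanned cell on the source side to the rail of the symbol read, and on the other side to the rail of the symbol written. Use identity matchings on the other two edges. Form the twisted pair $G,H$ for the initial and accepting configurations. This takes polynomial time.

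Orient the configuration graph along the transitions. Each vertex has at most one successor, and the accepting configuration has none. So the set of configurations that lead to acceptance is closed under both predecessors and successors. It is therefore a component of the undirected configuration graph, and $L<\infty$ exactly when the machine accepts.

If $L<\infty$, Lemmas 3(2) and 1 show that $G$ and $H$ are not product-equivalent. If $L=\infty$, Lemma 4 shows that they are, since any second factor may be recolored to be rainbow. As PSPACE is closed under complement, the problem is PSPACE-hard.

**Membership.** Let $G$ and $H$ have at most $n$ vertices. We first compare color counts, and from now on assume that they agree.

Consider $j$-tuples of vertices that lie entirely in $\mathcal P(G)$ or entirely in $\mathcal P(H)$. Write $\bar x\to\bar y$ if some homomorphism from the subset graph containing $\bar x$ to the one containing $\bar y$ sends $\bar x$ to $\bar y$. Two tuples have the same *type* if $\bar x\to\bar y\to\bar x$. We claim that $\mathcal P(G)\cong\mathcal P(H)$ if and only if

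$$\text{for all }j\le n+1,\text{ each type contains equally many }j\text{-tuples from }\mathcal P(G)\text{ and }\mathcal P(H).\tag{7}$$

An isomorphism clearly gives (7). Conversely, assume (7), and let $S$ be a probe with vertices $s_1,\dots,s_N$. For $J\subseteq V(S)$, let $r_G(J)$ count the components of $G\times S$ that meet a fiber over $J$.

By the correspondence behind (1), the homomorphisms $S\to\mathcal P(G)$ have exactly $2^{r_G(J)}$ distinct restrictions to $J$. The restrictions of homomorphisms into either subset graph form a set of tuples that is closed under $\to$. This set is a union of types. Thus (7) gives $r_G(J)=r_H(J)$ whenever $\#J\le n+1$.

Now count each component at the first fiber that it meets. The difference $r_G(J\cup\{s_i\})-r_G(J)$ counts the components that meet the fiber over $s_i$ and no fiber over $J$. At most $n$ components meet the fiber over $s_i$. So at most $n$ earlier fibers suffice to meet all those among them that meet any earlier fiber. Therefore

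$$\beta_0(G\times S)=\sum_{i=1}^N\ \min_{\substack{J\subseteq\{s_1,\dots,s_{i-1}\}\\ \#J\le n}}\big(r_G(J\cup\{s_i\})-r_G(J)\big).$$

The right-hand side is the same for $H$. By (1) and Lovász's argument in the proof of Proposition 2, $\mathcal P(G)\cong\mathcal P(H)$. This proves the claim.

It remains to check (7) in polynomial space. The tuples have polynomially many bits, so they can be enumerated and counted in polynomial space, provided that we can decide $\bar x\to\bar y$. Suppose $\bar x$ lies in $\mathcal P(G)$ and $\bar y$ in $\mathcal P(H)$, with matching colors. The other cases are the same.

The required homomorphism is a union of components of $H\times\mathcal P(G)$ with prescribed intersections with $j$ fibers. It exists exactly when no component contains both a vertex prescribed to be inside and a vertex prescribed to be outside. This amounts to polynomially many reachability queries in a graph with at most $n2^n$ vertices, whose adjacency can be tested in polynomial time.

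Savitch's algorithm [18] decides reachability on $v$ vertices in space $O(\log^2v)$, in addition to the space for an adjacency test. So (7), and with it condition 5 of Theorem 1, can be decided in polynomial space. ∎
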